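# THE PRICE OF BALANCED WORKLOADS IN CLOSED PRODUCT FORM NETWORKS OF MULTI-SERVER STATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a closed queueing network whose stations have different numbers of servers, giving every server the same workload need not maximize throughput. We determine exactly how much can be lost by doing so, for single-class product form networks with identical servers and divisible work. For any numbers of stations, servers and customers, the optimal throughput is at most γ\* ≈ 1.3612 times the throughput of the balanced allocation. The algebraic constant γ\* is best possible, and we also find the best possible bound at each level of utilization. The same constant holds when station workloads have lower and upper bounds and each operation is restricted to given stations. In that setting the most balanced feasible allocation, which requires no queueing calculation, attains at least 73.4% of the optimal throughput for every number of customers simultaneously. No allocation rule that ignores the number of customers can guarantee 82.9%.

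## 1. INTRODUCTION

A flexible manufacturing system with a fixed number of pallets is commonly represented by a closed queueing network (CQN), in which each station is a group of identical machines. A basic planning decision is how to divide the work among the groups. The traditional answer is to balance it, so that every machine receives the same workload. This paper asks how far from optimal that answer can be. Throughout, the network has a single class of customers and the product form of Gordon and Newell [1967].

Balancing maximizes throughput when every station has one server (Stecke and Morin [1985]), and more generally when all stations have the same number of servers (Yao [1985], Stecke and Solberg [1985]). Stecke and Solberg discovered that this fails for stations of unequal size. They report significant gains from unbalancing both the workloads and the group sizes, and Dallery and Stecke [1990] develop the analysis by decomposition. For open networks, Calabrese [1992] proves that larger groups should be loaded more heavily. Green and Guha [1995] find a similar advantage of imbalance for independent facilities.

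Lee, Srinivasan and Yano [1988] study how to compute the optimal allocation. They express the optimality conditions through the increase in each mean queue length when one customer is added. Their algorithms start from the balanced allocation, or from a heuristic modification of it when the workloads are bounded, and in their experiments this starting point is often good. Its worst-case quality is not addressed.

A factor of 2 follows from classical facts when there are no constraints. Suppose there are $m$ servers and $N$ customers. Splitting a balanced network into $m$ single-server stations cannot raise its throughput, and leaves the servers with utilization $N/(N+m-1)$ (see Stecke and Solberg [1985] and Zahorjan et al. [1982]). No allocation has average utilization above $\min(1,N/m)$. We know of no sharper general guarantee.

In this paper, we find the exact worst case. It is

$$\gamma^*=\max_{0\le s\le1}\frac{1+s+3s^2-s^3}{(1+s^2)^2}\approx1.3612. \tag{1}$$

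Without workload constraints, the bound holds even if the servers may also be regrouped among the same number of stations. Our main result is that, for a fixed grouping, the constant is unchanged by workload bounds and by restrictions on which stations can perform which operations. It follows from a comparison theorem: making an allocation more balanced, in a sense defined in Section 5, never divides the throughput by more than γ\*. For completely arbitrary constraints, the exact constant for an allocation that minimizes the largest workload per server is 2.

The question is in the spirit of the price of anarchy (Roughgarden and Tardos [2002]), which Haviv and Roughgarden [2007] evaluate for selfish routing to parallel single-server queues. Our main tool is the vector of queue length increments used by Lee, Srinivasan and Yano. We do not assume their pseudo-concavity conjecture.

Section 2 defines the model. Section 3 bounds the gain from unbalancing, and Section 4 shows that the bound is sharp. Section 5 treats constrained workloads, and Section 6 concludes. Two proofs are placed in the Appendix.

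## 2. THE MATHEMATICAL FORMULATION

The network has $M$ stations and $N\ge1$ customers. Station $i$ has $S_i\ge1$ servers, and $m=\sum_iS_i$. An allocation is a vector $W=(W_1,\dots,W_M)\ge0$, where $W_i$ is the mean service time that a customer requires at station $i$ in one cycle. The total workload is $TW=\sum_iW_i>0$. For a set $J$ of stations we write $W(J)=\sum_{i\in J}W_i$.

The stationary probability of a state $(n_1,\dots,n_M)$ with $\sum_in_i=N$ is

$$\frac1{G(N,W)}\prod_{i=1}^M\prod_{j=1}^{n_i}\frac{W_i}{\min(j,S_i)},$$

where $G(N,W)$ is the normalizing constant. We write $P_N$ and $E_N$ for probability and expectation under this law. The throughput is

$$TH(N,W)=\frac{G(N-1,W)}{G(N,W)},\qquad TH(0,W)=0.$$

It satisfies $TH(N,cW)=TH(N,W)/c$ for $c>0$. We use the following theorem of Shanthikumar and Yao [1988]: *if every station has a nondecreasing concave service rate, as is the case here, then $TH(n,W)$ is nondecreasing and concave in $n\ge0$.*

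Partition the stations into sets $A$ and $B$, each with positive workload. Let $\mu_k$ and $\nu_k$ be the throughputs of $A$ and $B$ in isolation with $k$ customers. Let $K$ be the number of customers in $A$, let $p_N(k)=P_N(K=k)$, and let $\lambda=TH(N,W)$. The product form gives

$$\mu_k\,p_N(k)=\lambda\,p_{N-1}(k-1),\qquad \nu_{N-k}\,p_N(k)=\lambda\,p_{N-1}(k),\qquad 0\le k\le N. \tag{2}$$

Hence $p_{N-1}(k)/p_N(k)$ is nonincreasing in $k$, so $K$ is stochastically nondecreasing in $N$. In particular, so is each $n_i$, which is the monotonicity property of Suri [1985]. The queue length increments

$$\delta_i=E_N[n_i]-E_{N-1}[n_i]$$

are therefore nonnegative, and they sum to one.

### 2.1. Problem Formulation

The workload allocation problem is

**P1:** Maximize $TH(N,W)$ subject to $\sum_iW_i=TW$ and $W\ge0$.

The *balanced allocation* is $V_i=TW\,S_i/m$. The *utilization* of an allocation $W$ is $TW\cdot TH(N,W)/m$, the mean fraction of servers that are busy. We seek the supremum of $TH(N,W)/TH(N,V)$ over all networks and all feasible $W$.

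## 3. THE GAIN FROM UNBALANCING

### 3.1. Bounds on the Queue at a Station

At station $i$, let $\rho_i=TH(N,W)\,W_i$ be the mean number of busy servers. Let $d_i=S_i-\rho_i$ be the mean number of idle servers, let $r_i=\rho_i/S_i$, and let $y_i=E_N(n_i-S_i)^+$ be the mean number of waiting customers. Then

$$N=\sum_i\rho_i+\sum_iy_i. \tag{3}$$

The next lemma bounds $y_i$ on both sides. Its starting point, identity (7), comes from the mean value relations of Reiser and Lavenberg [1980] and resembles the idle-time identity of Kingman [1962]. Both bounds contain the same factor $1-\delta_i$, which will allow the effect of a finite population to cancel exactly.

**Lemma 1.** For every allocation and every station,

$$(1-r_i)\,y_i\le(1-\delta_i)\,r_i^2, \tag{4}$$

$$\sqrt{d_iy_i}\ \ge\ 1-\delta_i-d_i. \tag{5}$$

**Proof:** We drop the subscript $i$. The product form gives

$$\min(k,S)\,P_N(n=k)=\rho\,P_{N-1}(n=k-1). \tag{6}$$

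Multiplying by $k$ and summing shows that, under $P_N$, the covariance of $\min(n,S)$ and $n$ is $\rho(1-\delta)$. Put $I=(S-n)^+$ and $Y=(n-S)^+$. Then $\min(n,S)=S-I$, $n=S-I+Y$ and $IY=0$. Therefore

$$\rho(1-\delta)=\operatorname{Var}(I)+dy. \tag{7}$$

Since $0\le I\le S$, we have $\operatorname{Var}(I)\le d(S-d)=d\rho$. So (7) gives $dy\ge\rho(1-\delta-d)$. If $1-\delta-d>0$, then (5) follows because $\rho=S-d\ge1-\delta-d$. Otherwise (5) is trivial.

For $k\ge S$, equation (6) and monotonicity in $N$ give

$$P_N(n\ge k+1)=r\,P_{N-1}(n\ge k)\le r\,P_N(n\ge k).$$

Summing over $k\ge S$ yields $y\le r\,(y+P_N(I=0))$. Also, $I-\mathbf 1\{I\ge1\}$ is a nondecreasing function of $I$, so

$$\operatorname{Var}(I)\ge\operatorname{Cov}(I,\mathbf 1\{I\ge1\})=d\,P_N(I=0).$$

Hence $dy\le r\,(dy+\operatorname{Var}(I))=r\rho(1-\delta)$. Dividing by $S$ gives (4). ■

### 3.2. The Upper Bound

For $0<u<1$, define

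$$\psi(u)=1-\frac{4(1-u)^3}{\big(1+(1-u)^2\big)^2}.$$

**Theorem 1.** Let $M\ge2$, and let $u$ be the utilization of the balanced allocation. Consider any allocation in any network with the same $M$, $m$ and $N$, possibly with different station sizes. Its utilization $u'$ satisfies $u'\le\psi(u)$.

**Proof:** We have $0<u<1$, since with positive probability all customers are at one station. In the balanced network every $r_i$ equals $u$. Since $\sum_i(1-\delta_i)=M-1$, equations (3) and (4) give

$$N\le mu+(M-1)\frac{u^2}{1-u}. \tag{8}$$

We use primes for the second network. For any $t\ge0$, inequality (5) gives

$$y_i'+t^2d_i'\ \ge\ 2t\sqrt{d_i'y_i'}\ \ge\ 2t\,(1-\delta_i'-d_i').$$

Sum over $i$, and use (3) together with $\sum_id_i'=m(1-u')$. This gives

$$N\ge mu'+2t(M-1)-(t^2+2t)\,m(1-u'). \tag{9}$$

Choose $t=u^2/(2(1-u))$. The terms in $M-1$ in (8) and (9) then cancel, leaving

$$1-u'\ge\frac{1-u}{(1+t)^2}. \tag{10}$$

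With $s=1-u$ we have $1+t=(1+s^2)/(2s)$. So the right side of (10) equals $1-\psi(u)$. ■

**Corollary 1.** If $V$ is the balanced allocation, then $TH(N,W)\le\gamma^*\,TH(N,V)$ for every $N$ and every $W$ feasible for P1.

**Proof:** The case $M=1$ is trivial. Otherwise the ratio is at most $\psi(u)/u$. Since

$$(1+s^2)^2-4s^3=(1-s)(1+s+3s^2-s^3),$$

this is the function in (1) at $s=1-u$. ■

The derivative of that function is $(1+s)(s^3-7s^2+s+1)/(1+s^2)^3$. Its maximum is at the unique root $s^*\approx0.4756$ of the cubic in $(0,1)$. Table 1 gives rounded values of the bound.

**Table 1. Largest Possible Gain from Unbalancing**

| Balanced utilization $u$ | 0.30 | 0.50 | 0.60 | 0.70 | 0.80 | 0.90 |
|---|---|---|---|---|---|---|
| Bound $\psi(u)$ | 0.382 | 0.680 | 0.810 | 0.909 | 0.970 | 0.996 |
| Gain in throughput | 27% | 36% | 35% | 30% | 21% | 11% |

## 4. EXTREMAL NETWORKS

The whole curve $\psi$ is approached by networks with one large station and many single-server stations. No regrouping is needed.

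**Theorem 2.** For each $u\in(0,1)$ there is a sequence of instances of P1 in which the balanced utilization tends to $u$ and the optimal utilization tends to $\psi(u)$. In particular, γ\* cannot be replaced by a smaller constant in Corollary 1.

**Proof:** Define

$$t=\frac{u^2}{2(1-u)},\qquad k=\frac{1-u}{1+t},\qquad v=\frac t{1+t},\qquad \eta=u+2kt=1-k+kt.$$

Take $M-1$ single-server stations and one station with $m-M+1$ servers. Let $m\to\infty$ with $M/m\to k$ and $N/m\to\eta$.

Let $u_m$ be the balanced utilization. At a single-server station, (5) reads $\sqrt{(1-u_m)y_i}\ge u_m-\delta_i$. Summing over these stations, and applying the Cauchy–Schwarz inequality and (8), we get

$$\frac{\big[((M-1)u_m-1)^+\big]^2}{M-1}\le(1-u_m)(N-mu_m)\le(M-1)u_m^2 .$$

Every limit point $x$ of $u_m$ therefore satisfies $(1-x)(\eta-x)=kx^2$. So $x<1$ and $x+kx^2/(1-x)=\eta$. The left side of this equation is strictly increasing in $x$ and equals $\eta$ at $x=u$. Hence $u_m\to u$.

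Now take workloads proportional to $m-M+1$ at the large station and to $v$ at each of the others. If the large station has utilization $r$, then the others have utilization $rv$. Suppose that $r$ has a limit point $x<1$. Then (3) and (4), divided by $m$, give

$$\eta\le(1-k)x+k\frac{xv}{1-xv}<1-k+k\frac v{1-v}=\eta,$$

which is impossible. So $r\to1$, and the utilization of this allocation tends to

$$1-k+kv=1-\frac{1-u}{(1+t)^2}=\psi(u).$$

By Theorem 1, the optimal utilization has the same limit. ■

At $s=s^*$, about 37% of the servers in this construction stand alone, and there are about 0.74 customers per server. Under balanced workloads, customers wait at the single servers while nearly half of the large station is idle. The better allocation fills the large station and runs the single servers at about 22% utilization.

That allocation depends on $N$, whereas the balanced one does not. Some loss is unavoidable for any allocation that must serve for all $N$. A proof of the following is given in the Appendix.

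**Proposition 1.** For each $z>2\sqrt2-2\approx0.8284$ there are station sizes for which no single allocation attains the fraction $z$ of the optimal value of P1 for all $N$. ■

## 5. GENERALIZATION TO CONSTRAINED WORKLOADS

The balanced allocation is often infeasible. Lee, Srinivasan and Yano [1988] impose bounds on station workloads. In the loading problems of Stecke [1983], an operation can be assigned only to machines that can be tooled for it. We allow both kinds of restriction, with divisible operations. Operation $o$ has workload $w_o$ and a set $E_o$ of eligible stations, and $\sum_ow_o=TW$.

**P2:** Maximize $TH(N,W)$ subject to

$$W_i=\sum_ox_{oi},\qquad \sum_{i}x_{oi}=w_o,\qquad x_{oi}\ge0,\qquad x_{oi}=0\ \text{ for } i\notin E_o,\qquad L_i\le W_i\le U_i .$$

The proof of Theorem 1 does not apply directly, because the terms in $\delta_i$ no longer cancel when stations have different utilizations. Instead we reduce P2 to the unconstrained problem on subnetworks.

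### 5.1. Two Subnetworks

Let $A,B$ be a partition of the stations. Write $W_A$ and $W_B$ for the restrictions of $W$, and $TH(n,W_A)$ for the throughput of $A$ in isolation. The first lemma is a form of the comparison theorem of Shanthikumar and Yao [1986].

**Lemma 2.** Let $V$ and $W$ have positive total workload on both $A$ and $B$. Suppose that $TH(n,W_A)\le\gamma\,TH(n,V_A)$ and $TH(n,W_B)\le\gamma\,TH(n,V_B)$ for all $n$. Then $TH(N,W)\le\gamma\,TH(N,V)$ for all $N$.

**Proof:** Replacing $W$ by $\gamma W$, we may take $\gamma=1$. Then $h(k)=G(k,W_A)/G(k,V_A)$ is nondecreasing. For $W'=(W_A,V_B)$ we have $G(N,W')/G(N,V)=E_N[h(K)]$, with the expectation taken under $V$. This is nondecreasing in $N$, so $TH(N,W')\le TH(N,V)$. The same argument applied to $B$ gives $TH(N,W)\le TH(N,W')$. ■

**Lemma 3.** Let $V$ have positive total workload on both $A$ and $B$. Then $1/TH(N,(xV_A,yV_B))$ is a convex function of $(x,y)$ for $x,y\ge0$, $(x,y)\ne(0,0)$. ■

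A proof is given in the Appendix. For single-server networks, Lemma 3 is contained in the convexity theorem of Price [1974].

### 5.2. A Comparison Theorem

**Definition 1.** An *upper set* of an allocation $V$ is a set of stations of the form $\{i:V_i/S_i\ge\theta\}$. We call $V$ *more balanced* than $W$ if the two have the same total workload and $V(J)\le W(J)$ for every upper set $J$ of $V$.

In words, the stations that are busiest under $V$ together receive at least as much work under $W$.

**Theorem 3.** If $V$ is more balanced than $W$, then $TH(N,W)\le\gamma^*\,TH(N,V)$ for all $N$.

**Proof:** Call the distinct values of $V_i/S_i$ the *levels* of $V$. We use induction on the number $h$ of levels, for all networks at once. The case $h=1$ is Corollary 1. Let $h\ge2$, and let $J_1\subset\dots\subset J_h$ be the nonempty upper sets of $V$.

*Case 1: $V(J_j)=W(J_j)$ for some $j<h$.* Let $A=J_j$ and let $B$ be its complement. Then $V_A$ is more balanced than $W_A$ and has fewer than $h$ levels. If $B$ has no workload, it can be deleted and the induction hypothesis applies.

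Otherwise, subtracting the equality gives $V(J_l\setminus A)\le W(J_l\setminus A)$ for $l>j$, with equality for $l=h$. So $V_B$ is more balanced than $W_B$, and it also has fewer than $h$ levels. The claim follows from the induction hypothesis and Lemma 2.

*Case 2: $V(J_j)<W(J_j)$ for all $j<h$.* Let $A=J_1$ and let $B$ be its complement. Then $V(A)<TW$, so $V(B)>0$. Consider the allocations

$$V^y=(x(y)V_A,\ yV_B),\qquad x(y)=\frac{TW-yV(B)}{V(A)} .$$

They have total workload $TW$, and $V^1=V$. For each $j<h$,

$$V^y(J_j)=TW-y\,\big(TW-V(J_j)\big) \tag{11}$$

is strictly decreasing in $y$. We find a value of $y$ on each side of 1 at which the claim is already known.

Increase $y$ from 1 until the two highest levels coincide, at $y=y_+$. This happens before $x(y)$ reaches zero, because the second level is positive. The allocation $V^{y_+}$ has $h-1$ levels, with upper sets $J_2,\dots,J_h$. By (11) it is more balanced than $W$, so it satisfies the claim by induction.

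Decrease $y$ from 1 until $V^y(J_j)=W(J_j)$ first holds for some $j<h$, at $y=y_-$. We have $y_-\ge0$, because $V^0(J_j)=TW$. If $y_->0$, then $V^{y_-}$ has the same upper sets as $V$, is more balanced than $W$, and falls under Case 1. If $y_-=0$, then $W(A)=TW$ and $V^0$ is balanced on $A$, so Corollary 1 applies to $A$.

Since $x(y)$ is affine and $y_-<1<y_+$, Lemma 3 gives

$$TH(N,V)\ge\min\{TH(N,V^{y_-}),\,TH(N,V^{y_+})\}\ge TH(N,W)/\gamma^*. \qquad■$$

### 5.3. The Most Balanced Feasible Allocation

Assume that P2 is feasible. Its *most balanced allocation* is the unique feasible workload vector that minimizes $\sum_iW_i^2/S_i$. This is the lexicographically optimal solution studied by Megiddo [1974] and Fujishige [1980], and it does not depend on $N$. When only the bounds are present it is

$$V_i=\min\{U_i,\max\{L_i,\theta S_i\}\},$$

with $\theta$ chosen to make the total equal to $TW$.

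**Theorem 4.** Let $V$ be the most balanced allocation for P2. Then

$$TH(N,V)\ge TH(N,W)/\gamma^*$$

for every $N$ and every feasible $W$. The constant is best possible.

**Proof:** By Theorem 3, it suffices to show that $V$ is more balanced than $W$. We use the standard exchange argument.

Let $x$ and $x'$ be assignments that yield $V$ and $W$. For each operation, $x'-x$ can be written as transfers of work from stations where it is negative to stations where it is positive. Together these transfers form a flow with net outflow $V_i-W_i$ at station $i$. Decompose this flow into cycles and paths, where each path runs from a station with $V_i>W_i$ to a station with $V_j<W_j$.

Suppose that $V(J)>W(J)$ for an upper set $J$ of $V$. Then some path starts at $i\in J$ and ends at $j\notin J$. We have $V_i>L_i$ and $V_j<U_j$, so a small amount of work can be moved along this path without losing feasibility. Since $V_i/S_i>V_j/S_j$, this lowers $\sum_iV_i^2/S_i$, a contradiction.

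Sharpness follows from Theorem 2, since P1 is a special case of P2. ■

The same conclusion holds when the feasible set is the base polytope of any polymatroid. If $\varphi$ is its rank function, Fujishige [1980] shows that the minimizer $V$ satisfies $V(J)=\varphi(J)$ for every set $J=\{i:V_i/S_i\le\theta\}$. Taking complements shows that $V$ is more balanced than every base.

The way in which an infeasible balanced allocation is repaired matters. Algorithm 1 of Lee, Srinivasan and Yano [1988] clips it to the bounds and then gives the excess to the stations one at a time. Take $2\ell$ single-server stations with $TW=2\ell$, where half have upper bound zero and the rest are unrestricted. That algorithm gives one station the workload $\ell+1$, so its throughput is at most $1/(\ell+1)$. The throughput of the most balanced allocation tends to $1/2$ as $N\to\infty$. Thus that heuristic has no constant guarantee.

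Theorem 4 also gives a comparison of open networks.

**Corollary 2.** Let $V$ and $W$ be as in Theorem 4. Suppose that an open Jackson network with workloads $W$ per customer is stable at arrival rate $\gamma^*\alpha$. Then the network with workloads $V$ is stable at arrival rate $\alpha$, and its stationary total population is smaller in the likelihood ratio order.

**Proof:** The two population distributions are proportional to $(\gamma^*\alpha)^nG(n,W)$ and $\alpha^nG(n,V)$. By Theorem 4, the ratio of the second sequence to the first is nonincreasing in $n$. ■

### 5.4. Arbitrary Constraints

Some structure in the constraints is needed for Theorem 4. The next result applies to any feasible set with fixed total workload, including sets that arise from indivisible operations. One takes $V$ to be a feasible allocation that minimizes the largest workload per server.

**Proposition 2.** Let $V$ and $W$ have the same total workload, with $\max_iV_i/S_i\le\max_iW_i/S_i$, and let $\sigma=\min_iS_i$. Then

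$$TH(N,W)\le(1+\sigma^{-1/2})\,TH(N,V)\le2\,TH(N,V).$$

The constant 2 is best possible.

**Proof:** Let $r$ be the largest station utilization under $V$. No utilization under $W$ exceeds one, so the ratio of throughputs is at most $1/r$. We may therefore assume $r<1$, and put $\xi=(1-r)/r$.

Under $V$, inequality (4) gives $y_i\le\rho_i/(\sigma\xi)$. Hence, by (3),

$$TW\cdot TH(N,W)\le N\le TW\cdot TH(N,V)\Big(1+\frac1{\sigma\xi}\Big).$$

The ratio is thus at most $1+\min\{\xi,1/(\sigma\xi)\}\le1+\sigma^{-1/2}$.

For sharpness, take one station with $N$ servers and $N$ single-server stations. Let $W$ put all work on the large station, and let $V$ spread it equally over the others. The mean numbers of busy servers are $N$ and $N^2/(2N-1)$, so the ratio is $2-1/N$. ■

## 6. CONCLUSION

We have determined the worst-case value of unbalancing workloads in a single-class product form CQN with identical servers. It is a factor of γ\* ≈ 1.3612, and the curve $\psi$ gives the exact limit at each utilization in the unconstrained problem. The constant is unchanged by workload bounds and by eligibility restrictions on divisible operations. A planner can therefore fix one allocation, before the number of pallets is known, and secure at least 73.4% of the best throughput.

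Other allocation rules that ignore the number of customers may have a better guarantee. By Theorem 4 and Proposition 1, the best such guarantee lies between $1/\gamma^*\approx0.7347$ and $2\sqrt2-2\approx0.8284$. We have not determined its exact value.

## APPENDIX

**Lemma 3.** Let $V$ have positive total workload on both $A$ and $B$. Then $1/TH(N,(xV_A,yV_B))$ is a convex function of $(x,y)$ for $x,y\ge0$, $(x,y)\ne(0,0)$.

**Proof:** Let $R(x)=1/TH(N,(xV_A,V_B))$. The function in the lemma is continuous and equals $yR(x/y)$ for $y>0$. So it suffices to show that $R''(x)\ge0$ for $x>0$. We use the notation of (2) for the allocation $(xV_A,V_B)$.

We first couple the populations $N-1$ and $N$ through one extra customer, as is done with second-class particles in interacting particle systems. For $0\le k\le N-1$, define $q_k$ by

$$q_k\,p_{N-1}(k)=P_N(K>k)-P_{N-1}(K>k).$$

Stochastic monotonicity gives $q_k\ge0$. By (2), $p_{N-1}(k-1)/p_N(k)$ is nondecreasing in $k$. Hence $P_N(K>k)\le P_{N-1}(K+1>k)$, which gives $q_k\le1$. Set $q_{-1}=q_N=0$. Taking differences in the definition yields

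$$p_N(k)=q_{k-1}\,p_{N-1}(k-1)+(1-q_k)\,p_{N-1}(k). \tag{12}$$

Thus $p_N$ is obtained by drawing $K$ from $p_{N-1}$ and adding one with probability $q_K$.

We next show that $q_k$ is nondecreasing on $0\le k\le N-1$. Substituting (2) in (12) gives

$$\mu_kq_{k-1}+\nu_{N-k}(1-q_k)=\lambda,\qquad0\le k\le N.$$

Put $e_k=q_k-q_{k-1}$ and $l=N-k$. For $1\le k\le N-1$, the second difference of this equation is

$$(\mu_{k+1}+\nu_{l+1})e_k-\mu_{k-1}e_{k-1}-\nu_{l-1}e_{k+1}
=q_{k-1}(2\mu_k-\mu_{k-1}-\mu_{k+1})+(1-q_k)(2\nu_l-\nu_{l-1}-\nu_{l+1}).$$

The right side is nonnegative, because $\mu$ and $\nu$ are concave. The terms in $e_0$ and $e_N$ vanish, because $\mu_0=\nu_0=0$.

Suppose that $e=\min_{1\le k\le N-1}e_k$ is negative, and let $k$ be the smallest index attaining it. Since $\mu$ and $\nu$ are nondecreasing,

$$(\mu_{k+1}+\nu_{l+1})\,e\ \le\ (\mu_{k-1}+\nu_{l-1})\,e\ \le\ \mu_{k-1}e_{k-1}+\nu_{l-1}e_{k+1}.$$

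The first inequality is strict if $k=1$, and the second is strict if $k\ge2$. Either case contradicts the second difference equation. So $q_k$ is nondecreasing.

Finally, the first two derivatives of $\log G(n,(xV_A,V_B))$ with respect to $\log x$ are $E_n[K]$ and $\operatorname{Var}_n(K)$. With $\delta=E_N[K]-E_{N-1}[K]$, this gives

$$\frac{x^2R''(x)}{R(x)}=\operatorname{Var}_N(K)-\operatorname{Var}_{N-1}(K)-\delta(1-\delta).$$

By (12), the right side equals $2\operatorname{Cov}_{N-1}(K,q_K)$. This is nonnegative because $q_k$ is nondecreasing. ■

**Proposition 1.** For each $z>2\sqrt2-2$ there are station sizes for which no single allocation attains the fraction $z$ of the optimal value of P1 for all $N$.

**Proof:** We may assume $z\le1$. Take one station with $S$ servers and $m-S$ single-server stations, and let $m\to\infty$ with $S/m\to a=\sqrt2-1$. Suppose that each of these networks has an allocation that attains the fraction $z$ for all $N$. Let $f$ be the share of the work that it gives to the single-server stations, and let $b(N)$ be its mean number of busy servers.

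For fixed $m$, inequality (8) shows that the optimal utilization tends to one as $N\to\infty$. Since $(1-f)\,b(N)\le S$, it follows that $1-f\le S/(zm)$.

Now take $N=S$. Putting all work on the large station keeps $S$ servers busy, so $b(S)\ge zS$. By (3), the mean number of waiting customers is at most $(1-z)S$. For large $m$, the mean number $X=f\,b(S)$ of busy single servers satisfies $X\ge S(z-S/m)$.

Summing (5) over the single-server stations and applying the Cauchy–Schwarz inequality gives

$$X-1\le\sqrt{(m-S-X)(1-z)S}.$$

Divide by $m$, use the lower bound on $X$, and let $m\to\infty$. With $w=z-a>0$, we obtain

$$a^2w^2\le a\,(1-a-aw)(1-a-w).$$

This simplifies to $w\le(1-a)/(1+a)$. Hence $z\le(1+a^2)/(1+a)=2\sqrt2-2$, a contradiction. ■
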